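# The Price of Hiding Costs from the Learner in Costing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Costing makes a classifier learner cost-sensitive by running it on many cost-proportionate rejection samples and taking a majority vote. We ask how much of the discarded data the vote can recover when the base learner is chosen as well as possible. Our setting has noise-free labels, costs in $[0,1]$, and $n$ training examples, each carrying an independent random tag. If the learner is shown the costs of its sampled examples, then for every class of fixed VC dimension, subsamples of polylogarithmic size and quasi-polynomially many votes achieve cost $\tilde O(1/n)$. If the costs are hidden, as in the original method, then already for linear classifiers in the plane, the same accuracy from subsamples of the same size requires $\exp(n^{1/3-o(1)})$ votes. This lower bound holds for every base learner, even when all runs share their randomness.*

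## 1 Introduction

Rejection sampling can discard almost all of a training set. In one experiment of Zadrozny, Langford and Abe [15], it keeps about 35 examples out of 48000. Their method, *costing*, compensates by repeating the sampling and voting, and 200 repetitions greatly improve the result. Their guarantees, however, concern a single rejection sample. For noise-free labels and VC dimension $d$, a subsample of size $m$ gives cost of order $d/m$, while all $n$ examples would give $d/n$. We study how much of this gap voting can close.

The closest earlier work falls into three groups. The first shows that votes, including bagging [5], attain the optimal rate $d/n$ [10, 12, 14]. There each voter receives a constant fraction of the data. The second proves lower bounds for non-interactive protocols in which each party holds one example [7, 8]. These bounds need the dimension to grow. The third studies the weights of polynomial threshold functions for decision lists [2, 13]. It concerns worst-case representation of Boolean functions.

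We show that the answer depends on one feature of costing: the base learner never sees the costs. Our results, all for noise-free labels and costs in $[0,1]$, are as follows.

1. If the learner sees the cost and a random tag of each sampled example, costing can simulate boosting on the entire training set. Subsamples of size $\tilde O(d)$ and $\exp(\tilde O(d))$ votes give cost $\tilde O(d/n)$, where the tildes hide powers of $\ln n$ (Theorem 2.3).

2. If the learner does not see the costs, then for linear classifiers in $\mathbb R^d$, $d\ge2$, the worst-case cost after $t$ votes is at least of order
$$\min\{d^2/(mk),\ (d/k)^3\},\qquad k=d+\ln t$$
(Theorem 2.7). There is no restriction on $n$, on $t$, or on the learner's computation and output class.

3. The number of votes needed to approach the full-sample rate in fixed dimension is therefore at most quasi-polynomial in the first case and $\exp(n^{\Theta(1)})$ in the second, for subsamples of polylogarithmic size (Section 3).

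The costs matter because they are the sampling probabilities. A learner that knows them can make unwanted votes cancel exactly. For a learner that does not, the expected vote is essentially a polynomial in costs that an adversary can vary continuously.

## 2 Theory and Methods

### 2.1 Votes and Margins

Examples $(x,y,c)$ are drawn from a distribution $D$ on $X\times\{\pm1\}\times[0,1]$. The cost of a classifier $h$ is $E[c\,I(h(x)\ne y)]$. We call $D$ *realizable* by a class $H$ if some member of $H$ is almost surely correct.

The training set $S$ has $n$ independent rows. Each row receives, once, an independent uniform *tag* in $[0,1)$, which may be viewed as an irrelevant feature.

Fix $Z\ge2$ and an odd integer $t$. A rejection sample keeps each row independently with probability $c/Z$, so its expected size is at most
$$m=n/Z.$$
A large $Z$ models a sampling constant dictated by rare outliers or by a memory budget. Costing runs a base learner on $t$ independent rejection samples of $S$ and outputs $\operatorname{sign}\sum_i h_i$.

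A base learner is any measurable randomized rule, and it may know all the numerical parameters. We assume the usual measurability conditions on $H$.

**Definition 2.1.** *A base learner is* blind *if it sees the inputs, labels and tags of its subsample, and* aware *if it also sees their costs. It is* $b$-limited *if it outputs a uniformly random constant whenever it receives more than $b$ examples.*

**Definition 2.2.** *Costing is* $(\varepsilon,\delta)$-accurate *for $H$ if, for every $D$ realizable by $H$, its cost exceeds $\varepsilon$ with probability at most $\delta$.*

In the lower bounds, the learner may also see the row numbers of its examples and a random seed common to all runs. The upper bounds use neither.

Given $S$, the tags and the seed, the votes are independent and identically distributed. Their mean $f(x)$ is the *margin* at $x$.

**Lemma 2.1.** *(Margins) Condition on $S$, the tags and the seed. If $yf(x)\ge\gamma>0$, the vote errs on $(x,y)$ with probability at most $e^{-t\gamma^2/2}$. If $yf(x)\le1/(2t)$, it errs with probability at least $1/4$.*

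*Proof.* The first claim is Hoeffding's inequality. In the second, each voter is correct with probability at most $1/2+1/(4t)$. Coupling with $t$ fair coins shows that the majority is correct with probability at most $1/2+1/4$. □

Write $o_i=c_i/(Z-c_i)$ for the odds of keeping row $i$. For $U\subseteq S$,
$$\Pr[\text{the subsample is }U]=p_0\prod_{i\in U}o_i,\qquad p_0=\prod_{i\in S}(1-c_i/Z)\ge e^{-2m}.\tag{1}$$

Below, $C$ denotes a sufficiently large absolute constant. We use the following *VC bound* [3]. For a family of sets of VC dimension $d$ and $\varepsilon,\delta<1/2$, with probability $1-\delta$ a sample of size at least $C(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$ meets every member of probability greater than $\varepsilon$.

### 2.2 Transparent Box: Showing the Costs

#### 2.2.1 General conversion

Split the range of tags into $T$ equal intervals, called *windows*. A *filter* is an algorithm with $T$ rounds. In round $j$ it chooses a predicate, depending on the sets $V_1,\dots,V_{j-1}$ collected so far. It then collects the set $V_j$ of all rows in window $j$ that satisfy the predicate. Finally it outputs a classifier $g_V$ determined by $V=(V_1,\dots,V_T)$.

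A filter is adaptive and scans all the data, whereas the voters in costing cannot communicate. They can nevertheless simulate it. The construction combines inverse-probability weighting [11] with an idea from probabilistic polynomials [1]: a low-degree polynomial can test exactly whether a set is empty, provided the set is known to be small.

**Theorem 2.2.** *(Simulation) Fix a positive integer $w$ and a $T$-round filter whose predicates accept only costs at least $c_0\in(0,1]$. There is an aware $Tw$-limited learner with the following property. On every training set on which the filter collects at most $w$ rows per round, the margin is $f=\gamma g$, where $g$ is the filter's output and*
$$\gamma\ge e^{-2m}\left(\frac{c_0}{2Z}\right)^{Tw}.$$

*Proof.* For a set $U$ of rows, let $U_j$ be its part in window $j$. Define
$$a_U(x)=\sum_{V_1\subseteq U_1,\dots,V_T\subseteq U_T}g_V(x)\prod_{j=1}^T(-1)^{|U_j\setminus V_j|}\,\chi_j .$$
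Here $\chi_j$ is 1 if $|U_j|\le w$ and every row of $U_j$ satisfies the predicate chosen after $V_1,\dots,V_{j-1}$, and is 0 otherwise.

The function $a_U$ can be computed from $U$ alone, and $|a_U|\le2^{|U|}$. It vanishes unless $|U|\le Tw$ and all costs in $U$ are at least $c_0$.

Let $F_j(V)$ be the set of rows of $S$ that the filter would collect after the history $V_1,\dots,V_{j-1}$. Exchanging the sums gives
$$\sum_{U\subseteq S}a_U=\sum_V g_V\prod_{j=1}^T\ \sum_{\substack{V_j\subseteq U_j\subseteq F_j(V)\\|U_j|\le w}}(-1)^{|U_j\setminus V_j|}.$$
If $V_1,\dots,V_{j-1}$ is the true history, then $|F_j(V)|\le w$, so the $j$-th factor equals $I(V_j=F_j(V))$. A false history thus has a zero factor at its first false round, while the true history has all factors equal to 1. Hence $\sum_Ua_U=g$.

Put $\Lambda=(2Z/c_0)^{Tw}$ and $\psi_U=a_U/(\Lambda\prod_{i\in U}o_i)$, with $\psi_U=0$ when $a_U$ vanishes. Then $|\psi_U|\le1$. Given $U$, the learner draws $\xi$ uniformly from $[-1,1]$ and outputs $\operatorname{sign}(\psi_U-\xi)$, which has mean $\psi_U$. By (1), $f=(p_0/\Lambda)g$. □

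#### 2.2.2 Boosting

It remains to find an accurate filter that collects few rows. We use a form of boosting by filtering [9], with fixed multiplicative updates as in [6].

**Theorem 2.3.** *(Recovery) Let $H$ have VC dimension $d$, and let $\varepsilon,\delta\in(0,1/2)$. Put $T=\lceil\log_2(8/\varepsilon)\rceil$ and $w=\lceil C(d+\ln(T/\delta))\rceil$. If*
$$n\ge 2T^2w/\varepsilon\qquad\text{and}\qquad\ln t\ge C\big(m+Tw\ln(Z/\varepsilon)\big),$$
*then costing with a suitable aware $Tw$-limited learner is $(\varepsilon,\delta)$-accurate for $H$.*

*Proof.* Let $L=n/T$. The filter maintains a weight function on examples $z=(x,y,c)$, starting from $\lambda_1(z)=(w/4)I(c\ge\varepsilon/8)$. Round $j$ has three steps.

1. Collect each row $z$ whose tag lies in the initial part of window $j$ of length $\lambda_j(z)/n$.
2. Choose $g_j\in H$ consistent with the collected rows.
3. Multiply $\lambda_j(z)$ by $8$ if $g_j$ errs on $z$, and by $1/2$ otherwise. If the result exceeds $L$, *abandon* $z$ by setting its weight to zero. This defines $\lambda_{j+1}$.

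The output $g$ is the majority of $g_1,\dots,g_T$.

Condition on the window of every row. Since $L\ge w$, Chernoff's bound shows that all windows have between $L/2$ and $2L$ rows, except with probability $\delta/4$. We maintain the invariant $E_D\lambda_j\le w/4$.

Given the earlier windows, each row of window $j$ is collected independently with probability $E_D\lambda_j/L$. The expected number collected is at most $w/2$, so the number exceeds $w$ with probability at most $e^{-w/6}$. We also claim that
$$E_D[\lambda_j\,I(g_j\text{ errs})]\le w/64.\tag{2}$$
This is immediate if $E_D\lambda_j\le w/64$. Otherwise at least $w/256$ rows are collected, except with probability $e^{-w/1024}$. They are independent draws from $D$ reweighted by $\lambda_j$. By the VC bound, $g_j$ has error at most $1/16$ under that distribution, which gives (2). For large $C$, the round fails with probability at most $\delta/(4T)$ in all.

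By (2), the mean weight before abandonment is at most $w/8+8w/64=w/4$. This preserves the invariant, and shows that the round abandons mass at most $w/(4L)$.

If no round fails, the errors of $g$ are of three kinds.

- Examples with $c<\varepsilon/8$ contribute cost at most $\varepsilon/8$.
- Abandoned examples have mass at most $Tw/(4L)\le\varepsilon/8$.
- Any other error has $\lambda_{T+1}\ge(w/4)\,8^{T/2}2^{-T/2}=(w/4)2^T$. Such examples have mass at most $2^{-T}\le\varepsilon/8$.

Thus, with probability at least $1-\delta/2$, the cost of $g$ is below $\varepsilon/2$ and Theorem 2.2 applies with $c_0=\varepsilon/8$. By Lemma 2.1 and the choice of $t$, the vote then differs from $g$ at any given point with probability at most $\varepsilon\delta/4$. By Markov's inequality, they differ on mass more than $\varepsilon/2$ with probability at most $\delta/2$. □

### 2.3 Black Box: Hiding the Costs

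For blind learners we build a nested sequence of blocks of examples. We show that accuracy on each new block forces the margin to grow, until it would exceed 1.

This plan comes from Beigel's lower bound for decision lists [2]; see also [13]. That argument inspects the polynomial and selects an input where it is large. Here the polynomial depends on the training set and the seed, so the distribution must be chosen without seeing it. We choose the costs at random and follow the expected logarithm of the margin.

#### 2.3.1 Two facts about polynomials

Let $\|u\|_\theta$ be the maximum of $|u|$ on the complex disk of radius $\theta$ about zero. Let $\omega_\theta$ be the law of $\theta Y^2/(1+\theta Y^2)$, where $Y$ is standard Cauchy. It is supported on $[0,1]$ and has mean $\sqrt\theta/(1+\sqrt\theta)\le\sqrt\theta$.

**Lemma 2.4.** *(Random Evaluation) If $0<\theta\le1/4$ and $u$ is a polynomial of degree at most $K$, then*
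$$E_{s\sim\omega_\theta}\ln|u(s)|\ge\ln\|u\|_\theta-3K\sqrt\theta.$$

*Proof.* After factoring $u$, it suffices to show $E\ln|s-z|\ge\ln(|z|+\theta)-3\sqrt\theta$ for each complex $z$. Since $|s-z|\ge\big|s-|z|\big|$, we may assume $z\ge0$.

The Poisson formula gives $E\ln|Y-\zeta|=\ln|i-\zeta|$ for $\operatorname{Im}\zeta\le0$. Hence $E\ln(1+\theta Y^2)=2\ln(1+\sqrt\theta)$, and $E\ln|aY^2-z|=\ln(a+z)$ for $a\ge0$. Now
$$s-z=\frac{\theta(1-z)Y^2-z}{1+\theta Y^2}.$$
The expected logarithm of the absolute value of the numerator is $\ln(\theta(1-z)+z)$ for $z\le1$, and at least $\ln z$ for $z>1$. Both are at least $\ln((1-\theta)(z+\theta))$. Therefore
$$E\ln|s-z|\ge\ln(z+\theta)-\ln\frac{1+\sqrt\theta}{1-\sqrt\theta}\ge\ln(z+\theta)-3\sqrt\theta.\qquad□$$

The next lemma uses the Remez inequality [4]: if $v$ is a real polynomial of degree at most $j$, and $E$ is a subset of positive measure of an interval $J$, then $\sup_J|v|\le(4|J|/|E|)^j\sup_E|v|$.

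**Lemma 2.5.** *(Growth) Let $u^+,u^-$ be real polynomials whose coefficients of each order below $d$ differ by at most $\eta'$. Let $0<r\le\theta/2\le1/2$. If $u^+>0>u^-$ on a subset of $[0,r]$ of measure at least $r/4$, then*
$$\sup_{[0,r]}|u^+|\le\frac{16^d}{4}(\Delta+\eta'),\qquad\text{where }\Delta=(r/\theta)^d\max_\pm\|u^\pm\|_\theta.$$

*Proof.* Let $v^\pm$ consist of the terms of $u^\pm$ of order below $d$. On $[0,r]$, Cauchy's coefficient estimates give $|u^\pm-v^\pm|\le2\Delta$, and the hypothesis gives $|v^+-v^-|\le2\eta'$. On the given subset, therefore,
$$-2\Delta\le v^+\le v^-+2\eta'\le2\Delta+2\eta'.$$
By the Remez inequality, $|v^+|\le2\cdot16^{d-1}(\Delta+\eta')$ on $[0,r]$. Adding $2\Delta$ proves the claim. □

#### 2.3.2 Nested blocks

Fix $d\ge2$, a blind learner, a number of stages $R$, and $0<\rho\le1/R$. We start with a labeled point $z_0$ and a point $x_0$ in $\mathbb R^d$. Stage $\ell$ draws, in order:

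- a distribution $Q_\ell$ on labeled points, called a *block*;
- two test points $x_\ell^+$ and $x_\ell^-$;
- an independent fair sign $y_\ell$.

We put $x_\ell=x_\ell^{y_\ell}$.

Each of the $n$ rows independently has *type* $\ell$ with probability $\rho$, for $1\le\ell\le R$, and type 0 otherwise. Rows of type 0 equal $z_0$. Given all the stages, rows of type $\ell$ are independent draws from $Q_\ell$.

For a set $U$ of rows, let $A_U(x)$ be the learner's mean prediction at $x$ when run on $U$, given the tags and the seed. Since the learner is blind, $A_U$ is defined before any costs are assigned.

**Lemma 2.6.** *(Blocks) For every $\eta>0$, the stages can be constructed so that the following hold for each $\ell$.*

*(a) Given the earlier stages and $Q_\ell$, the pair $(x_\ell,y_\ell)$ has law $Q_\ell$.*

*(b) Stage $\ell$ determines a set $B_\ell$ with $Q_\ell(B_\ell)\ge1-\eta/n$. The point $z_0$, the sets $B_1,\dots,B_{\ell-1}$ and the support of $Q_\ell$ are jointly linearly separable.*

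*(c) With probability at least $1-\eta$, both of the following hold:*

- *$|A_U(x_\ell^\pm)-A_U(x_{\ell-1})|\le\eta$ for every $U$ whose rows have types below $\ell$;*
- *$|A_U(x_\ell^+)-A_U(x_\ell^-)|\le\eta$ for every $U$ whose rows have types at most $\ell$, with fewer than $d$ of type $\ell$.*

*Proof.* We maintain two invariants. First, $x_\ell$ has a density given the earlier stages and $Q_\ell$. Second, some hyperplane through $x_\ell$ strictly separates the compact labeled set $\{z_0\}\cup B_1\cup\dots\cup B_\ell$. To begin, take $x_0$ uniform in a cube and $z_0$ a positive point above the cube.

*The block.* At stage $\ell$, use orthonormal coordinates $(a,v)\in\mathbb R^{d-1}\times\mathbb R$ with origin $x_{\ell-1}$, in which the current hyperplane is $v=0$ and positive points lie above it.

Take $0<2\beta\le\alpha\le1/2$. Independently draw $W_0$ uniform in $[-\alpha,\alpha]$, vectors $W_1$ and $a$ uniform in the ball of radius $\alpha$, and $\xi$ uniform in $[0,1]$. Put $W(a)=W_0+\langle W_1,a\rangle$ and
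$$x_\ell^\pm=\big(a,\ W(a)\pm\beta(1+|a|^2+\beta\xi)\big).$$
Let $Q_\ell$ be the law of $(x_\ell,y_\ell)$ given $W$. This gives (a) and the first invariant. The graph of $W$ separates the support of $Q_\ell$.

*Choosing $\alpha$.* By compactness, for small $\alpha$ the old set is strictly separated by the graph of every affine function whose intercept and slope have norm at most $2\alpha$. This gives the separability in (b).

Given the construction up to $Q_{\ell-1}$, the point $x_{\ell-1}$ has a density and is independent of the rows of types below $\ell$, the tags and the seed. By the Lebesgue differentiation theorem and Fubini's theorem, it is almost surely a Lebesgue point of each of the finitely many functions $A_U$ formed from those rows.

Averaged over $W$, each of $x_\ell^\pm$ lies within $3\alpha$ of $x_{\ell-1}$ and has density $O_d(\alpha^{-d})$, uniformly in $\beta$. Hence $A_U(x_\ell^\pm)-A_U(x_{\ell-1})\to0$ in probability as $\alpha\to0$, conditionally on the earlier stages. Choose $\alpha$ so that the first part of (c) fails with probability at most $\eta/2$ for every $\beta\le\alpha/2$.

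*Choosing $\beta$.* Suppose $U$ has $j\le d-1$ rows of type $\ell$. Generate these rows from their own variables $a,\xi,y$, and condition on all the underlying randomness except $W$.

The $j+1\le d$ vectors $a$ belonging to these rows and the test points are almost surely affinely independent. The values of $W$ at them therefore have a joint density on $\mathbb R^{j+1}$, which does not depend on $\beta$. Both $A_U(x_\ell^+)$ and $A_U(x_\ell^-)$ are obtained by evaluating one bounded measurable function at shifts of this vector of size $O(\beta)$.

By continuity of translation in $L^1$, their difference tends to zero in probability as $\beta\to0$. Dominated convergence removes the conditioning. For small $\beta$, the second part of (c) thus fails with probability at most $\eta/2$.

*The next hyperplane.* With $a,\xi$ those of the test points, put
$$W'(a')=W(a')+y_\ell\beta\big(1+2\langle a,a'\rangle-|a|^2+\beta\xi\big).$$
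Its graph passes through $x_\ell$. Its intercept and slope have norm at most $2\alpha$, so it strictly separates the old set.

For a point $(a',v')$ with label $y'$ in the support of $Q_\ell$,
$$y'\big(v'-W'(a')\big)\ge\begin{cases}\beta(|a'-a|^2-\beta)&\text{if }y'=y_\ell,\\ \beta(2-3/4)&\text{if }y'=-y_\ell.\end{cases}$$
Let $B_\ell$ be the part of the support where $|a'-a|^2\ge2\beta$. This restores the second invariant. The omitted mass is at most $(\sqrt{2\beta}/\alpha)^{d-1}$, which is below $\eta/n$ for small $\beta$ because $d\ge2$.

The choices of $\alpha$ and $\beta$ depend on the learner and the earlier stages, but not on the realized rows, tags or seed. Taking the largest admissible powers of $1/2$ makes them measurable. □

#### 2.3.3 The number of votes

**Theorem 2.7.** *(Blind Lower Bound) There is an absolute constant $c_1>0$ with the following property. Let $d\ge2$ and $k=d+\ln t$. For every $n$, $Z\ge2$, odd $t$ and blind learner, there is a linearly separable distribution on $\mathbb R^d$, with costs in $[0,1]$ and mean cost at least $1/2$, on which the cost of costing exceeds*
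$$c_1\min\left\{\frac{d^2}{mk},\ \frac{d^3}{k^3}\right\}$$
*with probability greater than $1/100$. If the learner is $b$-limited, with $b\ge\max\{d,m\}$, the same holds with the bound $c_1d^3/(kb^2)$.*

*Proof.* Let $\kappa=k$ for the first claim and $\kappa=b$ for the second. Set
$$R=\left\lfloor\frac{\ln 4t}{d}\right\rfloor+1,\quad\rho=\min\left\{\frac d{4k},\frac\kappa m\right\},\quad\theta=\left(\frac d{25\kappa}\right)^2,\quad r=\frac{\theta}{16e^{24}},\quad\gamma=\frac1{2t}.$$
Since $R\le2k/d$, we have $R\rho\le1/2$. Apply Lemma 2.6 with $\eta=\gamma16^{-d}e^{-m}/4$.

In both cases, $\varepsilon=\rho r/300$ is at least a constant multiple of the claimed expression. Suppose, for a contradiction, that on every distribution of the stated kind the cost exceeds $\varepsilon$ with probability at most $1/100$.

*The costs.* Let $c(s)=sZ/(Z+s)$. For $s\in[0,1]$ this lies in $[2s/3,s]$, and a row of cost $c(s)$ is kept with odds $s/Z$. Draw $s_1,\dots,s_R$ from $\omega_\theta$, independently of each other and of everything else. The distribution $D_{\ell,s}$ assigns

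- cost 1 to type 0;
- cost $c(s_j)$ to type $j$, for $1\le j<\ell$;
- cost $c(s)$ to type $\ell$.

Rows of higher types become copies of $z_0$ with cost 0, and are never sampled.

Let $f^\pm(s)$ be the margin at $x_\ell^\pm$ under $D_{\ell,s}$, using the same rows for all $s$. Let $f_\ell=f^{y_\ell}(s_\ell)$, and let $f_0$ be the margin at $x_0$ when only type 0 has positive cost. Define
$$\Phi_\ell=\ln\max\{|f_\ell|,\gamma/2\}\in[-\ln4t,\ 0].$$
We show that $E[\Phi_\ell-\Phi_{\ell-1}]\ge d$ for each $\ell$. This is impossible, because $Rd>\ln4t$.

*What accuracy implies.* Fix $s\in[r/2,r]$, the costs $s_1,\dots,s_{\ell-1}$, and the construction up to $Q_\ell$. Conditioning each earlier block $Q_j$ on $B_j$ makes $D_{\ell,s}$ separable, and changes the law of the training set by at most $\eta$ in total variation.

The cost of any classifier is at least $\rho r/3$ times its error on $Q_\ell$. By assumption, the expected error of the vote on $Q_\ell$ is therefore at most $2/100+\eta\le1/32$. Lemmas 2.1 and 2.6(a) give $\Pr[y_\ell f^{y_\ell}(s)\le\gamma]\le1/8$. Since $y_\ell$ is a fair sign, the condition
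$$f^+(s)>\gamma\quad\text{and}\quad f^-(s)<-\gamma\tag{3}$$
fails with probability at most $1/4$.

Call the stage *successful* if (3) holds on a subset of $[r/2,r]$ of measure at least $r/4$. By Fubini's theorem and Markov's inequality, the stage is successful with probability at least $1/2$.

*The margin as a polynomial.* Let $\nu$ be the number of rows of type $\ell$, and put $\mu=\nu/Z$. Then $\mu\le m$ and $E\mu=m\rho\le\kappa$. We have
$$q^\pm(s):=(1+s/Z)^\nu f^\pm(s)=\sum_j\binom\nu j(s/Z)^jA_j^\pm,$$
where $A_j^\pm\in[-1,1]$ is the mean prediction at $x_\ell^\pm$ given that exactly $j$ rows of type $\ell$ are kept. Because the learner is blind, $A_j^\pm$ does not depend on $s$.

For the first claim, let $u^\pm$ be the truncation of $q^\pm$ to degree $K=\lceil2e\mu+\log_2 8t\rceil$. On $[0,1]$,
$$|q^\pm-u^\pm|\le\sum_{j>K}\mu^j/j!\le2^{-K}\le\gamma/4.$$
For the second claim, $A_j^\pm=0$ when $j>b$, and we take $u^\pm=q^\pm$ and $K=b$. In both cases $E(\mu+3K)\le25\kappa$, so
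$$E(\mu+3K)\sqrt\theta\le d.\tag{4}$$

On $[0,1]$ we also have
$$\max\{|f^\pm(s)|,\gamma/2\}\ge\tfrac12e^{-\mu s}\max\{|u^\pm(s)|,\gamma/2\}.$$
The pair $(y_\ell,s_\ell)$ is independent of $u^\pm$, $\mu$ and $\Phi_{\ell-1}$. Averaging over it and applying Lemma 2.4 gives
$$E_{y_\ell,s_\ell}\Phi_\ell\ge\frac12\sum_\pm\ln\max\{\|u^\pm\|_\theta,\gamma/2\}-\ln2-(\mu+3K)\sqrt\theta.\tag{5}$$

*Growth.* Put $M=e^{\Phi_{\ell-1}}$, and suppose that the event in Lemma 2.6(c) holds. At $s=0$ only rows of earlier types are sampled, so $|u^\pm(0)-f_{\ell-1}|\le\eta\le\gamma/4$. Both maxima in (5) are thus at least $M/2$. Moreover, the coefficients of $u^+$ and $u^-$ of order below $d$ differ by at most $\eta'=e^m\eta$, and $16^d\eta'\le M$.

If the stage is also successful, then $u^+>\gamma/2$ and $u^-<0$ wherever (3) holds. Together with the estimate at zero, this gives $\sup_{[0,r]}|u^+|\ge M/2$. Lemma 2.5 now yields
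$$\frac M2\le\frac14e^{-24d}\max_\pm\|u^\pm\|_\theta+\frac M4.$$
One of the two maxima in (5) is therefore at least $e^{24d}M$.

Both events hold with probability at least $1/2-\eta\ge1/3$. Outside the event in Lemma 2.6(c), we use $\Phi_\ell-\Phi_{\ell-1}\ge-\ln4t$. Since $\eta\ln4t\le1$, (4) and (5) give
$$E[\Phi_\ell-\Phi_{\ell-1}]\ge\tfrac13\cdot12d-2\ln2-d-1\ge d.\qquad□$$

When $k\le\sqrt{md}$, the first term of the minimum is the smaller. In that range, $t$ votes improve the worst-case rate $d/m$ of a single rejection sample by at most a factor $O(1+(\ln t)/d)$.

## 3 Comparison of the Two Approaches

### 3.1 Complementary bounds

Two shorter arguments bound how far Theorems 2.3 and 2.7 can themselves be improved.

**Theorem 3.1.** *(Aware Lower Bound) Let $m\ge d\ge2$. If costing with an aware learner is $(\varepsilon,1/100)$-accurate for linear classifiers in $\mathbb R^d$, then $t\ge(d/(33m\varepsilon))^d$.*

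*Proof.* Give every example cost 1, so that the learner may be treated as blind. Apply Lemma 2.6 with $R=1$ and $\rho=dt^{-1/d}/(2em)$. The probability that some subsample contains $d$ or more rows of type 1 is at most $t(em\rho/d)^d\le1/4$.

If none does and Lemma 2.6(c) holds, the laws of the vote at $x_1^+$ and at $x_1^-$ differ by at most $t\eta$. For small $\eta$, the expected error on $Q_1$ is therefore at least $\frac12(3/4-\eta)(1-t\eta)\ge1/3$. The cost is then at least $\rho/6$ with probability at least $1/6$. Accuracy requires $\varepsilon\ge\rho/6$, which gives the claim. □

**Theorem 3.2.** *(Blind Upper Bound) Let $H$ have VC dimension $d$, and let $\varepsilon,\delta\in(0,1/2)$. If $n\ge C(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon$ and $\ln t\ge Cn\ln(nZ/\varepsilon)$, then costing with a suitable blind learner is $(\varepsilon,\delta)$-accurate for $H$.*

*Proof.* Let $\Lambda=16nZ/\varepsilon$. Given $U$, the learner outputs a consistent $h_U\in H$ with probability $\Lambda^{|U|-n}$, and a uniformly random constant otherwise. By (1), $f=\gamma E'h_U$ with $\gamma\ge\Lambda^{-n}$, where $E'$ keeps rows independently with odds $\Lambda o_i$.

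Call an example *costly* if $c\ge\varepsilon/2$. Under $E'$, all costly rows are kept with probability at least $7/8$. By the VC bound, with probability $1-\delta/2$ over $S$, every hypothesis consistent with the costly rows errs on costly examples of mass at most $\varepsilon/32$.

By Markov's inequality, outside a set of mass $\varepsilon/4$, each costly example is misclassified under $E'$ with probability at most $1/8+1/8$. Such an example has $yf(x)\ge\gamma/2$. By Lemma 2.1 and Markov's inequality, with probability $1-\delta/2$ the vote errs on mass at most $\varepsilon/4$ of these examples. The examples that are not costly contribute at most $\varepsilon/2$. □

This blind learner relies on the rare subsamples that contain all the costly rows, so it gives up the small memory use of costing. The aware learner of Theorem 2.3 keeps that property.

### 3.2 The separation

**Corollary 3.3.** *(Separation) Fix $d\ge2$ and let $n\to\infty$, with $d\le m\le\ln^2n$ and $\varepsilon=(\ln n)^3/n$. The least $t$ for which costing can be $(\varepsilon,1/100)$-accurate for linear classifiers in $\mathbb R^d$ obeys the bounds in Table 1.*

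| Base learner | Lower bound on $\ln t$ | Upper bound on $\ln t$ |
|---|---|---|
| Aware, unrestricted or $\lceil\ln^2n\rceil$-limited | $(d-o(1))\ln n$ | $O(\ln^2n\,\ln\ln n)$ |
| Blind | $n^{1/3-o(1)}$ | $O(n\ln n)$ |
| Blind, $\lceil\ln^2n\rceil$-limited | $n^{1-o(1)}$ | none proved |

**Table 1.** Votes needed to come within logarithmic factors of the full-sample rate.

*Proof.* Linear classifiers have VC dimension $d+1$. In Theorem 2.3, $T=O(\ln n)$ and $w=O(\ln\ln n)$. For large $n$, its sample size condition holds and $Tw\le\ln^2n$. Together with Theorem 3.1, this gives the first row. The other lower bounds follow by solving for $k$ in Theorem 2.7. The remaining upper bound is Theorem 3.2. □

The gap can also be read at a fixed number of votes. With $\ln t=O(\ln^2n\,\ln\ln n)$, an aware learner reaches cost $(\ln n)^3/n$. By Theorem 2.7, every blind learner still has worst-case cost $\Omega((\ln n)^{-7})$.

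## 4 Discussion

A single rejection sample is already an independent sample from the reweighted distribution, which is why costing can withhold the costs from its learner. Once many samples are aggregated, this choice has a large price. With costs and tags visible, a plain majority of small, non-communicating learners can reproduce an adaptive algorithm run on all the data. With costs hidden, no base learner comes close in the worst case until the number of votes is exponential in a power of $n$.

The results have limits. The aware construction uses too many votes to be practical. The lower bounds concern the majority rule, and their distributions have very small geometric margins; those of Theorem 2.7 also contain examples of cost zero. The lower bounds apply to agnostic learning, which includes the noise-free case, but our upper bounds need noise-free labels.

Three questions remain open. The first is whether polynomially many aware votes suffice in fixed dimension. The second is the correct exponent, between $1/3$ and $1$, for blind learners. The third is whether showing the costs helps as much when the labels are noisy.
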